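# SHARP REGRET BOUNDS FOR FORCED CHOICES IN AFFINE SEMI-MARKOV DECISION PROCESSES ON POLYTOPES AND BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract** Kurano (1985) obtained an average-optimal adaptive policy from a qualitative identifiability condition and forced choices at times drawn in advance. We ask what regret over $T$ stages, uniformly in the parameter, his hypotheses guarantee. The state and action spaces are Borel, costs need not be observed, and the model depends affinely on a parameter in a convex body $\Theta$ of dimension at least two. If $\Theta$ is a polytope, the best guarantee has order $T^{3/4}$ for scheduled forced choices and $T^{2/3}$ for unrestricted policies. If $\Theta$ is an $\ell_p$ ball, $2\le p<\infty$, the orders are $T^{(p+2)/(p+3)}$ and $T^{(p+1)/(p+2)}$. The lower bounds hold in two-state models, and no sublinear bound covers all planar convex bodies. On polytopes Kurano's own policy, with a quadratic contrast and forcing probabilities $t^{-1/4}$, attains $T^{3/4}$ up to a logarithmic factor.

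## 1. Introduction

We study how fast an adaptive policy can approach the minimal average cost per unit time in a semi-Markov decision process (semi-MDP) with an unknown parameter $\theta$. Speed is measured by the regret, the largest expected excess cost over $T$ stages.

Control based on an estimated parameter was studied by Kurano [13] and Mandl [16], and forced choice cycles by Fox and Rolph [6]. Kurano [14] treated Borel state and action spaces, using single forced choices at independent random times. He requires $\theta$ to be identifiable only at states charged by a measure $\gamma(\cdot|\theta)$ which minorizes the law of motion. His theorem gives no rate. Graves and Lai [8] obtained logarithmic regret at a fixed parameter. For finite models with observed costs, Jaksch, Ortner and Auer [10] and Fruit and Lazaric [7] obtained uniform bounds of order $T^{1/2}$, up to logarithms.

In [14] the costs may depend on $\theta$ and need not be observed. The closest quantitative theory is therefore that of partial monitoring, which has no states. There forced exploration gives $T^{2/3}$ in finite observable games, and no policy does better in general (Cesa-Bianchi, Lugosi and Stoltz [3], Bartók et al. [2]). Kirschner, Lattimore and Krause [12] obtained the exponent $2/3$ for observable linear games with a convex parameter set. Lattimore [15] found every exponent in $[1/2,1]$ in games with infinitely many outcomes. In MDPs, random forcing is known to be slow when several consecutive actions are needed to reach a state (Al Marjani, Garivier and Proutiere [1], Dann et al. [5]).

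In this paper we keep the hypotheses of [14] and assume that the model is affine in $\theta\in\Theta\subset\mathbb R^d$, $d\ge2$. A finite mixture of known models with unknown weights is an example. The best guarantee turns out to depend on the shape of $\Theta$:

| $\Theta$ | scheduled forced choices | all policies |
|---|---|---|
| any polytope | $T^{3/4}$ | $T^{2/3}$ |
| ellipsoid | $T^{4/5}$ | $T^{3/4}$ |
| $\ell_p$ ball, $2\le p<\infty$ | $T^{(p+2)/(p+3)}$ | $T^{(p+1)/(p+2)}$ |

Each order is attainable in every such model, with a constant depending on the model, and is best possible in one two-state model. In that model actions have no influence on the next state, so the obstacle differs from that of [1] and [5]. It is that an informative state may become rare near the boundary of $\Theta$, and a schedule cannot wait for it. These lower bounds use unobserved costs. A second example shows that Kurano's policy, with a quadratic contrast and power-law forcing probabilities, can lose $T^{3/4}$ even when costs are observed.

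Section 2 gives the formulation. Section 3 turns identifiability into an inequality. Section 4 proves the upper bounds, and Section 5 gives the examples.

## 2. Semi-MDP with an Affine Parameter

The state space $S$, the action space $A$ and the space $Z$ of additional observations are Borel sets. At stage $t$ an action $\Delta_t\in A(X_t)$ is taken, and $(Z_{t+1},X_{t+1})$ is drawn from $Q(\cdot|X_t,\Delta_t,\theta)$. Let $Q^S$ be the marginal of $Q$ on $S$. The expected cost $c(x,a,\theta)$ and expected duration $\tau(x,a,\theta)$ of a stage are bounded Borel functions. A policy is a randomized, universally measurable rule based on the states, actions and additional observations seen so far.

We assume the following throughout.

**Condition 1.** $0<\tau^*\le\tau(x,a,\theta)\le\tau^{**}$ for constants $\tau^*,\tau^{**}$.

**Condition 2.** There are $\rho>0$ and a transition measure $\gamma$ such that $Q^S(\cdot|x,a,\theta)\ge\gamma(\cdot|\theta)$ and $\gamma(S|\theta)\ge\rho$ for all $x,a,\theta$.

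**Condition 3.** There is a randomized stationary rule $\delta(da|x)$ such that, for all $\theta\ne\theta'$, the measure $\gamma(dx|\theta)\delta(da|x)$ charges the set $\{(x,a):Q(\cdot|x,a,\theta)\neq Q(\cdot|x,a,\theta')\}$.

**Condition 4.** $\Theta\subset\mathbb R^d$ is compact and convex with non-empty interior, and $Q$, $c$, $\tau$ are affine in $\theta$.

Given Condition 1, Condition 2 is Condition $(**)$ of [14] with $\gamma$ rescaled. Condition 3 holds whenever there is an informative pair in the sense of B1–B3 of [14]. Indeed, where the two laws agree, B2 applied to $(\theta,\theta')$ and to $(\theta',\theta)$ makes the integrand of B3 vanish. Section 3 gives the converse. Thus only Condition 4 is new.

The letters $b$ and $C$ denote positive constants whose values may change. They may depend on the model and on fixed tuning constants, but not on $T$, $\theta$ or the initial state.

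By Theorem 3.1 of [14] there are bounded functions $v(x,\theta)$ and $g^*(\theta)$ such that

$$D(x,a,\theta)=c(x,a,\theta)-g^*(\theta)\tau(x,a,\theta)+\int v(x',\theta)Q^S(dx'|x,a,\theta)-v(x,\theta)$$

satisfies $\inf_{a}D(x,a,\theta)=0$. For each $\varepsilon>0$ there is also an analytically measurable selector $f_\varepsilon$ with $D(x,f_\varepsilon(x,\theta),\theta)\le\varepsilon$. The number $g^*(\theta)$ is the minimal average cost. Define the *regret* of a policy $\pi$ by

$$R_T(\pi)=\sup_{\theta,x}E^x_{\theta,\pi}\sum_{t<T}D(X_t,\Delta_t,\theta).$$

The expectation differs by at most $2\|v\|_\infty$ from the expected cost minus $g^*(\theta)$ times the expected elapsed time.

**Definition.** A policy is *scheduled* if it has the following form. A sequence $Y=(Y_t)$ of zeros and ones, with any joint law, is drawn before the process starts.

(i) If $Y_t=1$, stage $t$ is *forced*: $\Delta_t$ is drawn from a prescribed rule $\delta_t(\cdot|X_t)$.

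(ii) If $Y_t=0$, $\Delta_t$ is any randomized function of $Y$, of all states and actions so far, and of the observations $Z_{i+1}$ from earlier forced stages $i$.

**Lemma 2.1.** $|D(x,a,\theta)-D(x,a,\theta')|\le C|\theta-\theta'|$ for all $x,a,\theta,\theta'$.

Proof: Put $h=|\theta-\theta'|$, $w=v(\cdot,\theta)-v(\cdot,\theta')$ and $g=g^*(\theta')-g^*(\theta)$. By Condition 4, $c$, $\tau$ and $Q$ (in total variation) are uniformly Lipschitz in $\theta$. Hence, with $\tau$ and $Q^S$ evaluated at $(x,a,\theta)$,

$$D(x,a,\theta)-D(x,a,\theta')=g\tau+Q^Sw-w(x)+O(h).\tag{2.1}$$

Both terms on the left have infimum zero over $a$, so

$$\inf_a\{g\tau+Q^Sw\}-Ch\le w(x)\le\sup_a\{g\tau+Q^Sw\}+Ch.$$

Letting $w(x)$ approach its supremum and its infimum gives $|g|\le Ch/\tau^*$. Put $\operatorname{sp}w=\sup w-\inf w$. By Condition 2 all values of $Q^Sw$ lie in an interval of length $(1-\rho)\operatorname{sp}w$. Thus $\operatorname{sp}w\le(1-\rho)\operatorname{sp}w+Ch$, and (2.1) gives the result. Q.E.D.

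Consequently, if $t\ge1$ and a policy takes $\Delta_t=f_{1/t}(X_t,\hat\theta_t)$ unless stage $t$ is forced, then

$$E\,D(X_t,\Delta_t,\theta)\le C\,P(t\text{ is forced})+C\,E|\hat\theta_t-\theta|+1/t.\tag{2.2}$$

## 3. Identifiability and the Shape of the Parameter Set

In this section we show that two parameters can always be separated on a set of states which is not too rare.

Fix an interior point $\bar\theta$ of $\Theta$ and put $\bar Q=Q(\cdot|x,a,\bar\theta)$. For some $\lambda>0$ we have $\bar\theta\in\lambda\theta+(1-\lambda)\Theta$ for every $\theta$, so $Q(\cdot|x,a,\theta)\le\bar Q/\lambda$. Choose bounded, jointly measurable densities with respect to $\bar Q$ at $d+1$ affinely independent parameters, and extend them affinely. This gives bounded densities $q_\theta(x,a,z,x')$, affine in $\theta$. Define the quadratic contrast

$$m(x,a,z,x',\theta)=\int q_\theta^2\,d\bar Q-2q_\theta(x,a,z,x').\tag{3.1}$$

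Write $M[h]=h^{\mathsf T}Mh$, and define bounded positive semidefinite matrices $M(x)$ and $J_\theta$ by

$$M(x)[\theta'-\theta]=\iint(q_{\theta'}-q_\theta)^2\,d\bar Q\,\delta(da|x),\qquad J_\theta=\int M(x)\gamma(dx|\theta).$$

Suppose that $\theta$ is true and that $\delta$ is used in state $x$. Then $U=m(\cdot,\theta')-m(\cdot,\theta)$ satisfies

$$EU=M(x)[\theta'-\theta],\qquad EU^2\le C\,M(x)[\theta'-\theta].\tag{3.2}$$

The equality follows by expanding the square. The inequality follows from the boundedness of $q$ and the Schwarz inequality. Condition 3 now reads

$$J_\theta[\theta'-\theta]>0\quad\text{for all }\theta\ne\theta'\text{ in }\Theta.\tag{3.3}$$

Since $EU\ge0$ also holds for each fixed action, $(m,\delta)$ is informative in the sense of [14].

We consider two kinds of parameter set.

**A1.** $\Theta$ is a polytope. In this case put $\kappa=1$.

**A2.** For some $\kappa\ge2$ and $b>0$, and all $\theta,\theta'\in\Theta$, the ball with centre $(\theta+\theta')/2$ and radius $b|\theta-\theta'|^\kappa$ lies in $\Theta$.

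The $\ell_p$ ball, $2\le p<\infty$, satisfies A2 with $\kappa=p$. This follows from Clarkson's inequality [4], which gives $\|(\theta+\theta')/2\|_p^p+\|(\theta-\theta')/2\|_p^p\le1$ on that ball.

The next lemma reduces (3.3) to finitely many parameters. Under A1 it is a polyhedral error bound in the spirit of Hoffman [9].

**Lemma 3.1.** Assume A1 or A2. There are a finite set $\Xi\subset\Theta$ and $b>0$ with the following property. For all $\theta\ne\theta'$, with $h=\theta'-\theta$, there are $\xi\in\Xi$ and $w\in[b|h|^\kappa,1)$ such that

$$J_\xi[h]\ge b|h|^2,\qquad(\theta+\theta')/2\in w\xi+(1-w)\Theta.$$

Under A1 we also have $\theta\in w\xi+(1-w)\Theta$.

Proof: Under A2 take $\Xi=\{\bar\theta\}$. The matrix $J_{\bar\theta}$ is positive definite by (3.3). Let $\mu$ be the midpoint. If $w$ is a small constant times $|h|^\kappa$, then $\mu+w(\mu-\bar\theta)/(1-w)\in\Theta$ by A2, as required.

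Under A1 let $\theta^1,\dots,\theta^n$ be the vertices. For non-empty $I\subset\{1,\dots,n\}$ let $\xi_I$ be the mean of the $\theta^i$, $i\in I$, and let $\Xi$ consist of these points. The cone $K_I$ generated by $\Theta-\xi_I$ is finitely generated, hence closed. By (3.3) and compactness there is $b_0>0$ such that $J_{\xi_I}[k]^{1/2}\ge b_0|k|$ for all $I$ and all $k\in K_I$.

Write $\theta=\sum\lambda_i\theta^i$ as a convex combination and put $I=\{i:\lambda_i\ge\zeta|h|\}$. Here $\zeta>0$ is a small constant with $\zeta\operatorname{diam}\Theta<1/n$, so $I\ne\emptyset$. Move all weights outside $I$ to one vertex in $I$, and call the resulting point $\tilde\theta$. Then $|\tilde\theta-\theta|\le C\zeta|h|$.

The point $\xi_I+(\theta'-\tilde\theta)/n$ is a convex combination of $\theta'$ and the vertices in $I$. Hence $\theta'-\tilde\theta\in K_I$, and for small enough $\zeta$,

$$J_{\xi_I}[h]^{1/2}\ge b_0|\theta'-\tilde\theta|-C|\tilde\theta-\theta|\ge b_0|h|/2.$$

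Finally, both $\theta$ and the midpoint can be written with weight at least $\zeta|h|/2$ on each vertex in $I$. So $w=\zeta|h|/2$ serves for both. Q.E.D.

**Theorem 3.1.** Assume A1 or A2. There are a Borel partition of $S$ into cells $S_1,\dots,S_N$ and $b>0$ such that, for all $\theta\neq\theta'$, some cell $S_j$ satisfies

$$M(x)[\theta'-\theta]\ge b|\theta'-\theta|^2\quad\text{for all }x\in S_j,\tag{3.4}$$

$$Q^S(S_j|x,a,\theta)+Q^S(S_j|x,a,\theta')\ge b|\theta'-\theta|^\kappa\quad\text{for all }x\in S,\ a\in A(x).\tag{3.5}$$

Under A1, (3.5) holds with its second term omitted.

Proof: Let $b_1$ be the constant of Lemma 3.1. Since $M$ is bounded, we can choose finitely many cells on each of which $M$ varies by at most $b_1/2$ in operator norm.

Take $h,\xi,w$ as in the lemma. Since $\gamma(S|\xi)\le1$, some cell with $\gamma(S_j|\xi)>0$ contains a point where $M(x)[h]\ge b_1|h|^2$. This gives (3.4). For every $\mu\in w\xi+(1-w)\Theta$, Conditions 2 and 4 give

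$$Q^S(S_j|x,a,\mu)\ge w\,\gamma(S_j|\xi).$$

The positive numbers $\gamma(S_j|\xi)$, $\xi\in\Xi$, are finite in number and so bounded below. Take for $\mu$ the midpoint or, under A1, the point $\theta$. Q.E.D.

## 4. Estimation and Upper Bounds

Let $0<r\le1$ and $n=\lceil r^{-2}\rceil$, and let $B$ be a fixed block of consecutive stages $t\ge1$. Call $t\in B$ *retained* if it is one of the first $n$ visits, within $B$, to the cell containing $X_t$. Experimenting until each state has been sampled a given number of times is a familiar device (Kearns and Singh [11]). Here we also use the fact that a cell has *failed* to fill its quota.

**Lemma 4.1.** Assume A1 or A2. Suppose that $|B|\ge r^{-\kappa-2}$ and that $\delta$ is used at every retained stage. Then there is an estimator $\hat\theta$ with $E|\hat\theta-\theta|\le Cr$ for all $\theta$. It uses only the states, the actions and the additional observations from retained stages.

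Proof: Let $V_j$ be the number of visits to $S_j$ in $B$, and put

$$G_j(\theta')=\sum_{t\in B}Q^S(S_j|X_{t-1},\Delta_{t-1},\theta'),$$

$$\Theta_0=\{\theta'\in\Theta:\ G_j(\theta')\le4n\text{ for every }j\text{ with }V_j<n\}.$$

Let $L$ be the sum of the contrasts (3.1) over the retained stages. Let $\hat\theta$ be the minimizer of least norm of the convex function $L$ on $\Theta_0$, and put $\hat\theta=\bar\theta$ if $\Theta_0$ is empty.

An indicator $I$ with mean $p$ satisfies $Ee^{-I}\le e^{-p/2}$. Successive conditioning therefore gives $E\exp\{G_j(\theta)/2-V_j\}\le1$, whence

$$P(\theta\notin\Theta_0)\le Ne^{-n}.\tag{4.1}$$

Next, $m(\cdot,\theta+h)-m(\cdot,\theta)$ is a quadratic polynomial in $h$ with bounded coefficients and no constant term. By (3.2),

$$L(\theta+h)-L(\theta)=\sum_{t\text{ retained}}M(X_t)[h]+W(h).$$

Each coefficient of $W$ is a sum of bounded martingale differences, of which at most $Nn$ are non-zero. Hence there is a random variable $\chi$ with $E\chi\le C\sqrt n$ such that $|W(h)|\le\chi|h|$ on $\Theta-\theta$.

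Suppose that $\theta\in\Theta_0$ and $h=\hat\theta-\theta\ne0$. Take the cell $S_j$ given by Theorem 3.1 for $(\theta,\hat\theta)$.

If $V_j<n$, then (3.5) gives

$$b|h|^\kappa|B|\le G_j(\theta)+G_j(\hat\theta)\le8n\le16r^{-2},$$

so $|h|\le Cr$.

If $V_j\ge n$, then (3.4) and $L(\hat\theta)\le L(\theta)$ give $bn|h|^2\le\chi|h|$, so $|h|\le\chi/(bn)$.

Together with (4.1), this yields $E|\hat\theta-\theta|\le C(r+n^{-1/2}+e^{-n})\le Cr$. Q.E.D.

**Theorem 4.1.** Assume Conditions 1–4 and either A1 or A2.

(a) There is a scheduled policy with $R_T\le CT^{(\kappa+2)/(\kappa+3)}$ for all $T$.

(b) There is a policy with $R_T\le CT^{(\kappa+1)/(\kappa+2)}$ for all $T$.

Proof: Let epoch $i\ge0$ consist of the stages $2^i\le t<2^{i+1}$. Use $\delta$ at forced stages. At the other stages use $f_{1/t}(X_t,\hat\theta)$, where $\hat\theta$ is the estimate of Lemma 4.1 from the preceding epoch. The first action and the initial estimate are arbitrary.

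For (a) put $r_i=2^{-i/(\kappa+3)}$. Let $B$ consist of the first $\lceil2^ir_i\rceil$ stages of the epoch, and force all of them. This policy is scheduled.

For (b) put $r_i=2^{-i/(\kappa+2)}$. Let $B$ be the whole epoch, and force exactly the retained stages. Since $\kappa\ge1$, their number is at most $2Nr_i^{-2}\le2N\,2^ir_i$.

In both cases $|B|\ge r_i^{-\kappa-2}$. By (2.2) and Lemma 4.1, epoch $i$ contributes at most $C2^ir_i$ to the regret. Summing over $2^i\le T$ proves both assertions. Q.E.D.

We now turn to the policy of [14] itself. Fix $0<s<1/2$, as in Remark 4.2 there, and $\eta>0$. Let the $Y_t$ be independent with $P(Y_t=1)=\sigma(t)$, where $\sigma(0)=1$ and $\sigma(t)=t^{-s}$ for $t\ge1$. With $m$ given by (3.1), put

$$L_t(\theta)=\sum_{i<t}Y_i\,m(X_i,\Delta_i,Z_{i+1},X_{i+1},\theta).$$

Let $\hat\theta_t$ be any point, selected measurably on the basis of $L_t$ alone, with $L_t(\hat\theta_t)\le\min_\Theta L_t+\eta$. After a prescribed first action, the policy $\pi^*_s$ uses $\delta$ if $Y_t=1$ and $f_{1/t}(X_t,\hat\theta_t)$ otherwise. It is scheduled.

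**Theorem 4.2.** Assume Conditions 1–4 and A1. Then for $T\ge2$,

$$R_T(\pi^*_s)\le C\{T^{1-s}+T^{(2+s)/3}(\log T)^{1/3}\}.$$

In particular, $R_T(\pi^*_{1/4})\le CT^{3/4}(\log T)^{1/3}$.

Proof: Fix $t\ge2$ and $\theta'=\theta+h\ne\theta$, and take $S_j$ from Theorem 3.1. Let $U_i$ be the $i$-th term of $L_t(\theta')-L_t(\theta)$. The sums below run over $1\le i<t$.

Use (3.2), (3.4) and $e^{-z}\le1-z+z^2$ for $|z|\le1$. For a small constant $\lambda>0$ they give

$$E[e^{-\lambda U_i}\mid\text{history up to }X_i]\le\exp\{-a_iI_{S_j}(X_i)\},\qquad a_i=\tfrac12\lambda b\,\sigma(i)|h|^2\le1.$$

Thus $G=\sum a_iI_{S_j}(X_i)$ satisfies $E\exp\{G-\lambda\sum U_i\}\le1$. The last assertion of Theorem 3.1 gives $Ee^{-G}\le\exp\{-\frac12b|h|\sum a_i\}$. By the Schwarz inequality and the boundedness of $U_0$,

$$E\exp\{-\tfrac\lambda2(L_t(\theta')-L_t(\theta))\}\le C\exp\{-b\,t^{1-s}|h|^3\}.\tag{4.2}$$

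Take a $1/t$-net of $\Theta$ with at most $Ct^d$ points. Since $L_t$ has Lipschitz constant $Ct$, the net point $\theta'$ nearest to $\hat\theta_t$ satisfies $L_t(\theta')-L_t(\theta)\le\eta+C$. By (4.2), Markov's inequality and a union bound,

$$|\hat\theta_t-\theta|\le C(t^{s-1}\log t)^{1/3}$$

with probability at least $1-C/t$. Now sum (2.2) over $t$. Q.E.D.

**Remark 4.1.** The policies of Theorem 4.1 are also average-optimal in the almost sure sense of [14]. The series $\sum_i2^{-i}\sum_{t<2^i}D(X_t,\Delta_t,\theta)$ has finite expectation, so the averages of $D$ tend to zero almost surely. Formulas (2.3) and (2.5) of [14] then apply.

**Remark 4.2.** Suppose that $\gamma$ does not depend on $\theta$, as can be arranged when there is one state. Then $J_\theta$ is a constant positive definite matrix, and the proof of Theorem 3.1 gives (3.5) with $\kappa=0$ for every $\Theta$. Taking $|B|$ just above $8n/b$ in Lemma 4.1, we obtain a scheduled policy with regret $O(T^{2/3})$. So the larger exponents below come from the dependence of $\gamma$ on $\theta$, which [14] allows.

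## 5. Two-State Examples

Let $\psi$ be a positive function. We say that $\Theta$ has a *$\psi$-cap* if there are affine functions $u:\Theta\to[0,1]$ and $y:\Theta\to[-1,1]$ and a number $\varepsilon_0>0$ with two properties:

(i) $u$ vanishes at exactly one point of $\Theta$.

(ii) For each $0<\varepsilon\le\varepsilon_0$ there are $\theta_+,\theta_-\in\Theta$ with

$$u(\theta_+)=u(\theta_-)\le\psi(\varepsilon),\qquad y(\theta_\pm)=\pm\varepsilon,\qquad|\theta_+-\theta_-|\le C\varepsilon.\tag{5.1}$$

**Lemma 5.1.** Let $d\ge2$. Every convex body has a $\psi$-cap with $\psi(\varepsilon)=C\varepsilon$. The $\ell_p$ ball, $2\le p<\infty$, has one with $\psi(\varepsilon)=\varepsilon^p$.

Proof: Let $\theta_0$ be an exposed point, for example a point farthest from the origin, and let $u$ be an exposing function scaled as in (i). Choose $h\ne0$ such that $\bar\theta\pm h\in\Theta$ and $u$ is constant in the direction $h$. The vectors $h$ and $\bar\theta-\theta_0$ are independent. So we can choose $y$ with $|y|\le1$, $y(\theta_0)=y(\bar\theta)=0$ and $y(\bar\theta+h)=\varepsilon_0>0$. Take $\theta_\pm=\theta_0+(\varepsilon/\varepsilon_0)(\bar\theta\pm h-\theta_0)$.

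For the ball take $u=(1-\theta_1)/2$, $y=\theta_2$ and $\theta_\pm=((1-\varepsilon^p)^{1/p},\pm\varepsilon,0,\dots,0)$. Q.E.D.

**Example 1.** Given a $\psi$-cap, let $S=\{0,1\}$, $Z=\{0,\pm1,\dots,\pm d\}$ and $\tau\equiv1$.

- In state 0 a sign $a=\pm1$ is chosen, at the unobserved cost $1-ay(\theta)$.
- In state 1 one may *skip* at cost 0 or *test* at cost 1.
- Whatever the state and action, $(z,x')=(0,1)$ has probability $u(\theta)/2$.
- After a test, $(z,x')=(\pm i,0)$ has probability $(1\pm\beta\theta_i)/(4d)$ for $1\le i\le d$. Here $\beta>0$ is chosen so that $|\beta\theta_i|\le1/2$ on $\Theta$.
- All remaining probability is placed on $(0,0)$.

Let $\gamma(\cdot|\theta)$ be the law of the next state, and let $\delta$ test in state 1. If $u(\theta)>0$, then $\gamma(\cdot|\theta)$ charges state 1, where the test separates $\theta$ from every other parameter. If $u(\theta)=0$, the transitions from state 0 do so, by (i). Thus Conditions 1–4 hold. Since actions do not affect the next state, $D(0,a,\theta)=|y(\theta)|-ay(\theta)$.

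**Theorem 5.1.** In Example 1 there is $b>0$ such that the following hold for all $T$, all $0<\varepsilon\le\varepsilon_0$ and all policies $\pi$, which may depend on $T$.

(a) If $T\psi(\varepsilon)\varepsilon^2\le b$, then $R_T(\pi)\ge\varepsilon T/4$.

(b) Let $\pi$ be scheduled and put $n=\sum_{t<T}P(Y_t=1)$. Then $R_T(\pi)\ge bn$. If $n\psi(\varepsilon)\varepsilon^2\le b$, then also $R_T(\pi)\ge\varepsilon T/4$.

Proof: Start in state 0. The states $X_1,X_2,\dots$ are independent of one another and of any schedule, and each equals 1 with probability $u(\theta)/2\le1/2$.

Take $\theta_\pm$ from (5.1). Let $P_\pm$ be the corresponding laws of the first $T$ stages. In case (b), include $Y$ in the record and omit the additional observations from unforced stages, which the policy does not use.

Only a recorded test has different conditional laws under $P_+$ and $P_-$, and it contributes relative entropy at most $C\varepsilon^2$. The expected number of recorded tests is at most $T\psi(\varepsilon)$ in (a) and $n\psi(\varepsilon)$ in (b). For small $b$, the chain rule and Pinsker's inequality therefore give $|P_+(F)-P_-(F)|\le1/4$ for all events $F$. Hence

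$$2R_T(\pi)\ge2\varepsilon\sum_{t<T}\{P_+(X_t=0,\Delta_t=-1)+P_-(X_t=0,\Delta_t=1)\}\ge2\varepsilon T\left(\tfrac12-\tfrac14\right).$$

It remains to prove $R_T(\pi)\ge bn$. Use the pair $\theta_\pm$ belonging to $\varepsilon_0$. For either sign $a$ we have $D(0,a,\theta_+)+D(0,a,\theta_-)=2\varepsilon_0$. At a forced stage the state and action have the same law under both parameters, and the state is 0 with probability at least $1/2$. So $2R_T(\pi)\ge\varepsilon_0n$. Q.E.D.

**Corollary 5.1.** Let $d\ge2$. Let $\Theta$ be a polytope and $\kappa=1$, or let $\Theta$ be an invertible affine image of the $\ell_p$ ball, $2\le p<\infty$, and $\kappa=p$. There is a two-state model on $\Theta$ satisfying Conditions 1–4 in which

$$\inf_{\pi\text{ scheduled}}R_T(\pi)\asymp T^{\frac{\kappa+2}{\kappa+3}},\qquad\inf_\pi R_T(\pi)\asymp T^{\frac{\kappa+1}{\kappa+2}}.$$

For a polytope, moreover, $R_T(\pi^*_s)\ge b\{T^{1-s}+T^{(2+s)/3}\}$ in this model.

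Proof: Both A2 and the cap property are preserved by invertible affine maps. Theorem 4.1 gives the upper bounds. For the lower bounds use Example 1 with $\psi(\varepsilon)=C\varepsilon^\kappa$. In Theorem 5.1(a) take for $\varepsilon$ a small multiple of $T^{-1/(\kappa+2)}$. In (b) take a small multiple of $(1+n)^{-1/(\kappa+2)}$, which gives

$$R_T(\pi)\ge b\{n+T(1+n)^{-1/(\kappa+2)}\}\ge b'T^{(\kappa+2)/(\kappa+3)}.$$

For $\pi^*_s$ we have $n\asymp T^{1-s}$. Q.E.D.

This proves the table in Section 1. With Theorem 4.2 it also shows that the worst-case exponent of $\pi^*_s$ on a polytope is exactly $\max\{1-s,(2+s)/3\}$. The unique best choice is $s=1/4$. The choice $s=1/3$, customary in problems without states, gives $7/9$.

**Corollary 5.2.** For every sequence $a_T\in(0,1]$ tending to zero there is a two-state model with $d=2$, satisfying Conditions 1–4, in which $\inf_\pi R_T(\pi)\ge a_TT/4$ for all large $T$.

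Proof: The function $k(r)=\min(\{1\}\cup\{1/T:a_T\ge r\})$ is positive and non-decreasing for $r>0$. Hence $\psi(\varepsilon)=\int_0^\varepsilon k(r)\,dr$ is convex, and $\psi(a_T)\le1/T$. The convex body $\{(u,y):|y|\le1,\ \psi(|y|)\le u\le1\}$ has a $\psi$-cap. Apply Theorem 5.1(a) with $\varepsilon=a_T$. Q.E.D.

**Remark 5.1.** In Example 1, $D(1,\text{test},\theta)=1$ for every $\theta$. A policy which acts optimally for some estimate at unforced stages therefore never tests at those stages. So Theorem 5.1(b) covers every such policy whose forced choices are prescribed in advance, even if its estimator uses all the data.

Our second example has observed costs. It combines a rare state with the need for two consecutive forced actions, the latter being the mechanism of [1] and [5].

**Example 2.** Let $\Theta=\{(u,y):|y|\le u\le1\}$, $S=\{0,1\}$, $Z=\{0,\pm1\}$ and $\tau\equiv1$.

- The actions are *stay* and *go* in state 0, and *safe* and *risky* in state 1.
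- The outcome $(z,x')=(0,1)$ has probability $u/4+1/2$ after *go*, and $u/4$ after any other action.
- After *risky*, the outcomes $(\pm1,0)$ have probabilities $(1\pm y)/4$.
- All remaining probability is placed on $(0,0)$.
- The cost is $z+I\{x=x'=1\}$, a known function of the observations.

Conditions 1–4 hold with $\gamma(\{0\}|\theta)=1/4$, $\gamma(\{1\}|\theta)=u/4$ and any $\delta$ with $\delta(\text{risky}|1)>0$.

**Theorem 5.2.** In Example 2 fix such a $\delta$, and fix $\eta>0$ and $0<s<1/2$. Then $R_T(\pi^*_s)\ge bT^{3/4}$ for all large $T$.

Proof: The least expected cost in state 1 is $c_1=u/4+\min\{0,y/2\}$. By the optimality equation, $w=v(1,\theta)-v(0,\theta)$ satisfies $w=c_1-\min\{0,w/2\}$. Hence

$$D(0,\text{go},\theta)=\tfrac12\max\{c_1,0\},\qquad D(0,\text{stay},\theta)=\tfrac13\max\{-c_1,0\}.\tag{5.2}$$

The next state is always 0 with conditional probability at least $1/4$. So under one of the parameters $(1,0)$ and $(1,-1)$, each forced stage $t\ge1$ has expected regret at least $b$. This settles the case $s\le1/4$.

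Let $s>1/4$. Put $\varepsilon=T^{-1/4}$ and $n=\lceil K\varepsilon^{-2}\rceil$, where $K$ is a large constant. Let $N_t$ be the number of forced *risky* actions before stage $t$. Write $P_0$ and $P_-$ for the laws under $(\varepsilon,0)$ and $(\varepsilon,-\varepsilon)$, starting in state 0. We first show that the event

$$F=\{N_T\le2n,\text{ and stay is used at least }T/10\text{ times before stage }T\}$$

has $P_0(F)\ge1/2$.

*Step 1: the estimate.* Each outcome probability depends on at most one coordinate, so $L_t$ is a quadratic in $u$ plus a quadratic in $y$. Each forced stage adds at least $1/16$ to the leading coefficient of the first, and each forced *risky* action does so for the second. Indexed by these respective counts, the two derivatives at $(\varepsilon,0)$ are $P_0$-martingales with bounded increments.

For such a martingale $(W_k)$, Doob's inequality on dyadic blocks gives $P(\sup_{k\ge n}|W_k|/k\ge a)\le C/(na^2)$. Hence there is an event $G$ with $P_0(G)\ge1-C/K$ on which, whenever $N_t\ge n$, the unconstrained minimizer of $L_t$ is within $\varepsilon/8$ of $(\varepsilon,0)$. That minimizer then lies in $\Theta$, and $\hat\theta_t$ is within $C(\eta/n)^{1/2}\le\varepsilon/8$ of it.

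By (5.2), we then have $D(0,\text{go},\hat\theta_t)\ge\varepsilon/32>1/t$. So on $G$, once $N_t\ge n$, *go* is used only at forced stages.

*Step 2: the number of samples.* On $G$, $N_T-n$ is at most the number of stages $1\le t<T$ at which $Y_t=1$ and $X_t=1$, and for which $Y_{t-1}=1$ or $\Delta_{t-1}\ne\text{go}$. The expectation of this number is at most

$$\sum_{1\le t<T}\sigma(t)\{\sigma(t-1)+\varepsilon\}\le C\sqrt T.$$

Thus $P_0(G,\,N_T>2n)\le C/K$.

*Step 3: the use of go.* Each *go* before stage $T$ is followed by a forced *risky* action with conditional probability at least $\frac12\sigma(T)\delta(\text{risky}|1)$. So the expected number of uses of *go* while $N_t<n$ is at most $Cn/\sigma(T)=O(T^{1/2+s})=o(T)$. The expected number of forced stages is also $o(T)$. State 0 occupies at least $T/5$ stages with probability tending to one. Together with Steps 1 and 2 this gives $P_0(F)\ge1-C/K-o(1)\ge1/2$.

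*Step 4: change of parameter.* Omit the additional observations from unforced stages, which neither $\pi^*_s$ nor $F$ uses. The likelihood ratio of $P_-$ to $P_0$ is then $\Lambda=\prod(1-\varepsilon Z_{t+1})$, the product running over forced *risky* stages $t<T$. The reciprocal of each factor has conditional mean at most $(1-\varepsilon^2)^{-1}$. Hence $E_0[\Lambda^{-1}(1-\varepsilon^2)^{N_T}]\le1$, and

$$\tfrac14\le P_0(F)^2\le E_0[\Lambda I_F]\,E_0[\Lambda^{-1}I_F]\le P_-(F)(1-\varepsilon^2)^{-2n}.$$

Since $n\varepsilon^2\le K+1$, we get $P_-(F)\ge b$. Under $(\varepsilon,-\varepsilon)$ each *stay* has regret $\varepsilon/12$ by (5.2). Therefore $R_T(\pi^*_s)\ge b\,\varepsilon T=bT^{3/4}$. Q.E.D.

**Remark 5.2.** The lower bounds $T^{3/4}$ for scheduled policies and $T^{2/3}$ for all policies hold, in Example 1, on every convex body of dimension at least two. Corollary 5.2 shows that they need not be attainable. We have determined the exact orders only for the bodies in Corollary 5.1.
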